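# A Short Proof of Polynomiality for the Method of Weighted Centers in Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short, self-contained proof is given for the convergence theorems of den Hertog, Roos and Terlaky on weighted path-following for convex quadratic programming. The algorithm and the constants are unchanged, and any strictly feasible primal-dual pair may serve as the starting point. The proof rests on one identity: after a step, each scaled complementarity product equals a common constant minus a square. The mean of this identity gives the reduction of the duality gap. The deviation from the mean gives the distance to the weighted path.

The argument also covers the Newton variant of the method. For the basic variant, a longer step lowers the constant in the iteration bound from 10 to 3.

## 1. INTRODUCTION

Convex quadratic programming (QP) problems can be solved in polynomial time by following the central path. Weighted paths remove the need for a well-centered start, because one of them passes through every strictly feasible primal-dual pair. Den Hertog, Roos and Terlaky [3] built a method on this observation, combining the QP algorithm of Ye [10] with the weights that Roos and den Hertog [8] used for linear programming (LP). They proved that it reduces the duality gap by a constant factor in $O(\sqrt n/\pi)$ iterations, where $n$ is the number of variables and $\pi$ is the smallest weight.

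Three kinds of earlier analysis are relevant here.

1. *Term-by-term estimates*: The proof in [3] takes eight lemmas. After bounding the step, it estimates in turn the second-order term, the new gap from below, the new gap from above, and the new distance to the path. We know of no other proof for this algorithm.

2. *Primal Newton steps*: Roos and Vial [9] gave a very short analysis for LP, in which quadratic convergence comes from the identity $(1+p)(1-p)=1-p^2$. Goldfarb and Liu [2] analyzed a primal Newton method for QP. Recently Ma, Végh and Vladu [5] used the same identity for linear complementarity problems. These analyses concern the unweighted path and a separately updated barrier parameter. In [3] the parameters are recomputed from the current gap, and the basic step is not the Newton step.

3. *Primal-dual steps*: Monteiro and Adler [7] treated QP, and Mehlhorn and Saxena [6] gave an elementary account for LP. Weighted paths for LP were analyzed by Jansen, Roos, Terlaky and Vial [4] and by Darvay [1], whose analysis also produces a difference of squares. These methods use search directions different from that of [3].

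Our proof extends the idea of Roos and Vial to the step of [3]. We complete the square in every coordinate *before* taking any sum or norm. The four separate estimates listed in item 1 (Lemmas 5–8 of [3]) are then replaced by one identity, and no cross terms remain to be bounded. A suitably normalized norm absorbs the weights and the dimension.

Two ingredients come from [3] itself. The use of convexity in our Lemma 1 is that of their Lemma 2. The identity in our Lemma 2 is a rearrangement of their equation (13), which they sum over the coordinates and then maximize. Everything we need is proved below.

Section 2 describes the problem and the algorithm. Section 3 contains two lemmas, from which the theorems of [3] are derived in Section 4. Section 5 treats two other parameter selections.

## 2. THE QP PROBLEM AND ITS WEIGHTED PATH

The primal and dual problems are

(QP) $\quad\min\{c^Tx+\tfrac12x^TQx : Ax=b,\ x\ge 0\}$,

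(QD) $\quad\max\{b^Ty-\tfrac12x^TQx : A^Ty-Qx+z=c,\ z\ge 0\}$,

with $A$ of size $m\times n$ and $Q$ symmetric positive semidefinite. We write $X,Z,W$ for the diagonal matrices of the vectors $x,z,w$. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm.

A triple $(x,y,z)$ is *strictly feasible* if it satisfies both systems of equations and $x,z>0$. Its duality gap is $x^Tz$, and we put

$$\beta=\frac{x^Tz}{n}.$$

A strictly feasible starting triple $(x^0,y^0,z^0)$, with value $\beta^0$, fixes the weights for the whole run:

$$w_i=\sqrt{x_i^0z_i^0/\beta^0},\qquad \pi=\min_i w_i .$$

Thus $\sum_i w_i^2=n$ and $\pi\le1$. The weighted path consists of the strictly feasible triples with $Xz=\beta Ww$. For a parameter $0<\alpha<1$, closeness to the path is expressed by

$$\|W^{-1}(Xz-\beta Ww)\|\le\alpha\pi\beta. \tag{1}$$

The starting triple lies on the path, so it satisfies (1).

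Given $\lambda,\vartheta>0$, the step is defined by

$$A\Delta x=0,\qquad \Delta z=Q\Delta x-A^T\Delta y, \tag{2}$$

$$X\Delta z+\vartheta W^2X^{-1}\Delta x=\lambda Ww-Xz. \tag{3}$$

These are the optimality conditions, with multiplier $\Delta y$, for minimizing the strictly convex function

$$\tfrac12\Delta x^T(Q+\vartheta W^2X^{-2})\Delta x-(\lambda X^{-1}Ww-z)^T\Delta x$$

subject to $A\Delta x=0$. Hence a solution exists, and $\Delta x$ and $\Delta z$ are unique. The basic parameter selection of [3] is

$$t=\frac{\alpha\pi}{\sqrt n},\qquad \lambda=(1-t)\beta,\qquad \vartheta=\beta. \tag{4}$$

**Algorithm (QPW)**

**Input:** a strictly feasible triple $(x^0,y^0,z^0)$ and an accuracy $0<\epsilon<\beta^0$.

**while** $\beta>\epsilon$ **do**

1. Compute $\lambda$ and $\vartheta$ from (4).
2. Solve (2) and (3).
3. Replace $(x,y,z)$ by $(x+\Delta x,\,y+\Delta y,\,z+\Delta z)$ and recompute $\beta$.

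**end**

Quantities after a step carry a star. By (2), the new triple satisfies the equations of (QP) and (QD).

Throughout Sections 3 and 4 we take $\alpha=\frac1{10}$, so that $t\le\frac1{10}$. This is the value in Theorem 1 of [3] and in the proof of its Theorem 2. The value $0.9$, which appears once between those theorems, is evidently a misprint.

## 3. SCALING, PRELIMINARY LEMMAS

For $f,g\in\mathbb R^n$ let $fg$ and $f^2$ denote componentwise products. Define an inner product, its norm, and a mean by

$$\langle f,g\rangle=\sum_i\frac{w_i^2}{\pi^2}f_ig_i,\qquad \|f\|_w=\sqrt{\langle f,f\rangle},\qquad M(f)=\frac1n\sum_iw_i^2f_i .$$

Every coefficient $w_i^2/\pi^2$ is at least 1, so

$$\max_i|f_i|\le\|f\|\le\|f\|_w. \tag{5}$$

The vector $M(f)e$ is the orthogonal projection of $f$ onto the line spanned by $e$, so subtracting it does not increase the norm. Applied to $f^2$, this gives

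$$\|f^2-M(f^2)e\|_w\le\|f^2\|_w\le\max_i|f_i|\,\|f\|_w\le\|f\|_w^2. \tag{6}$$

Now let $(x,y,z)$ be strictly feasible and satisfy (1). We scale the products and the step as follows:

$$u_i=\frac{x_iz_i}{\beta w_i^2},\qquad u_i^*=\frac{x_i^*z_i^*}{\beta w_i^2},\qquad p_i=\frac{\Delta x_i}{x_i},\qquad r_i=\frac{x_i\Delta z_i}{\beta w_i^2}.$$

Condition (1), the definition of $t$, and equation (3) become, respectively,

$$\|u-e\|_w\le\alpha,\qquad \|te\|_w=\alpha,\qquad p+r=(1-t)e-u. \tag{7}$$

**LEMMA 1.** $\|p\|_w\le\frac15$ *and* $\|r\|_w\le\frac15$.

PROOF. By (2), $\pi^2\beta\langle p,r\rangle=\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$. Hence both norms are at most $\|p+r\|_w$. By (7) and the triangle inequality, this is at most $2\alpha=\frac15$. □

**LEMMA 2.** *The vector $q=p+\frac t2e$ satisfies $\|q\|_w\le\frac14$, and*

$$u^*=\left(1-\tfrac t2\right)^2e-q^2. \tag{8}$$

PROOF. Lemma 1 and (7) give $\|q\|_w\le\frac15+\frac1{20}=\frac14$. By the definitions and the last equation of (7),

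$$u_i^*=(1+p_i)(u_i+r_i)=(1+p_i)(1-t-p_i)=\left(1-\tfrac t2\right)^2-\left(p_i+\tfrac t2\right)^2. \qquad\square$$

## 4. CONVERGENCE ANALYSIS OF ALGORITHM (QPW)

The following are Theorems 1 and 2 of [3].

**THEOREM 1.** *Let $\alpha=\frac1{10}$, and let $(x,y,z)$ be strictly feasible and satisfy* (1). *Then the step* (2)–(4) *satisfies*

(*a*) $\|X^{-1}\Delta x\|<1$,

(*b*) $\|Z^{-1}\Delta z\|<1$,

(*c*) $\beta^*\le\left(1-\dfrac{\pi}{20\sqrt n}\right)^2\beta$,

(*d*) $\|W^{-1}(X^*z^*-\beta^*Ww)\|\le\alpha\pi\beta^*$.

PROOF. The vectors in (*a*) and (*b*) have components $p_i$ and $r_i/u_i$, and $u_i\ge\frac9{10}$ by (5) and (7). By (5) and Lemma 1, their Euclidean norms are at most $\frac15$ and $\frac29$.

Taking the mean of (8) gives

$$\frac{\beta^*}{\beta}=M(u^*)=\left(1-\tfrac t2\right)^2-M(q^2). \tag{9}$$

Since $0\le q_i^2\le\frac1{16}$, this proves (*c*). It also shows that $\beta^*/\beta\ge\frac9{10}-\frac1{16}>\frac{10}{16}$.

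Finally, subtract the mean (9) from (8) and apply (6):

$$\|W^{-1}(X^*z^*-\beta^*Ww)\|=\pi\beta\,\|u^*-M(u^*)e\|_w=\pi\beta\,\|q^2-M(q^2)e\|_w\le\frac{\pi\beta}{16}<\frac{\pi\beta^*}{10}.$$

This is (*d*). □

**THEOREM 2.** *With $\alpha=\frac1{10}$ and any strictly feasible starting triple, Algorithm (QPW) stops after at most*

$$\left\lceil\frac{10\sqrt n}{\pi}\log\frac{\beta^0}{\epsilon}\right\rceil$$

*iterations. The final triple is strictly feasible and has duality gap at most $n\epsilon$.*

PROOF. Parts (*a*) and (*b*) of Theorem 1 preserve strict feasibility, and part (*d*) preserves (1). So Theorem 1 applies at every iteration. By (*c*), after $k$ iterations

$$\beta\le\left(1-\tfrac t2\right)^{2k}\beta^0\le\exp(-kt)\,\beta^0 .$$

The right-hand side is at most $\epsilon$ once $k\ge t^{-1}\log(\beta^0/\epsilon)$, and $t^{-1}=10\sqrt n/\pi$. □

The rounding to an integer is left implicit in [3]. It cannot be dropped, because one iteration is performed however close $\epsilon$ is to $\beta^0$.

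## 5. THE NEWTON VARIANT AND A LONGER STEP

The second parameter selection of [3] keeps $t$ and $\lambda$ as in (4) and takes $\vartheta=\lambda$. Then $\Delta x$ is the Newton step, on $Ax=b$, for the weighted barrier function

$$c^Tx+\tfrac12x^TQx-\lambda\sum_iw_i^2\log x_i .$$

In this case the square is already complete, and we recover the identity of Roos and Vial [9].

**THEOREM 3.** *Theorems 1 and 2 remain true when $\vartheta=\lambda$.*

PROOF. The last equation of (7) becomes $(1-t)p+r=(1-t)e-u$. The proof of Lemma 1 gives $\|(1-t)p\|_w\le\frac15$ and $\|r\|_w\le\frac15$, so $\|p\|_w\le\frac29$. Parts (*a*) and (*b*) follow as before. With $q=\sqrt{1-t}\,p$ we have $\|q\|_w\le\frac14$ and

$$u^*=(e+p)(u+r)=(1-t)(e+p)(e-p)=(1-t)e-q^2 .$$

This is (8) with the constant $1-t$. Since $\frac9{10}\le1-t\le(1-\frac t2)^2$, the proofs of (*c*), (*d*) and Theorem 2 apply. □

For the basic selection, a sharper bound on $q$ permits a larger $\alpha$. It comes from comparing the difference of the scaled steps with their sum, a device familiar from primal-dual analyses such as [1].

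**THEOREM 4.** *With selection* (4), *$\alpha=\frac13$ and any strictly feasible starting triple, all iterates of Algorithm (QPW) are strictly feasible and satisfy* (1). *The algorithm stops after at most*

$$\left\lceil\frac{3\sqrt n}{\pi}\log\frac{\beta^0}{\epsilon}\right\rceil$$

*iterations.*

PROOF. Consider a strictly feasible iterate satisfying (1). Relations (7)–(9) and the inequality $\langle p,r\rangle\ge0$ do not depend on the value of $\alpha$.

Since $M(u)=1$, the vector $e-u$ is orthogonal to $e$, and (7) gives $\|p+r\|_w\le\sqrt2/3$. As $\langle p,r\rangle\ge0$, the same bound holds for the norms of $p$, $r$ and $p-r$. Together with $u_i\ge\frac23$, this yields

$$\|X^{-1}\Delta x\|\le\frac{\sqrt2}3<1,\qquad \|Z^{-1}\Delta z\|\le\frac{\sqrt2}2<1 .$$

So the next iterate is strictly feasible.

By (7), $2q=2p+te=(p-r)+(e-u)$. Hence $\|q\|_w\le(\sqrt2+1)/6<\frac5{12}$. From (9) and $t\le\frac13$ we obtain $\beta^*/\beta\ge\frac{25}{36}-\frac{25}{144}=\frac{75}{144}$. As in Theorem 1,

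$$\|W^{-1}(X^*z^*-\beta^*Ww)\|\le\pi\beta\|q\|_w^2\le\frac{25}{144}\,\pi\beta\le\frac13\,\pi\beta^* ,$$

so (1) is preserved. Finally, (9) gives $\beta^*\le(1-\frac t2)^2\beta$, and the count in Theorem 2 applies with $t^{-1}=3\sqrt n/\pi$. □
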